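# Bridge-depth and the complexity of the orientation model for vertex coloring problems with distances

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the *orientation model* for vertex coloring problems in the form needed for frequency assignment and interval coloring, where the edges prescribe distances between colors and all numbers are encoded in binary. We show that the complexity of linear optimization and separation over the associated polytopes is governed by the *bridge-depth* of the graph. For every fixed $c$, on $n$-vertex graphs of bridge-depth at most $c$, both problems can be solved in time $2^{O(\log^c n)}$ times a polynomial in the input length. This is polynomial for forests. For every $c\ge 2$, the power $c$ cannot be lowered unless the Exponential Time Hypothesis fails. Unconditionally, some of these polytopes have extension complexity at least $2^{(\log n)^{c-o(1)}}$. On every minor-closed class of unbounded bridge-depth, optimization is NP-hard. The lower bounds rely on large distances.

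KEYWORDS: vertex coloring, orientation model, bridge-depth, extension complexity.

## 1. Introduction

In many applications of vertex coloring, the colors are integers and adjacent vertices must be kept a prescribed distance apart. The *orientation model* [4] expresses this with one integer variable per vertex and one binary decision per edge. The same constraints underlie the disjunctive formulation of scheduling problems [3].

An *instance* $I$ consists of a simple graph $G=(V,E)$ on $n$ vertices, an integer *window* $[\underline x_v,\overline x_v]$ for each vertex $v$, and two integer *distances* $d_{uv},d_{vu}$ with $d_{uv}+d_{vu}\ge1$ for each edge $uv$. For a sufficiently large constant $\Gamma$, the model is

$$
\begin{aligned}
x_v-x_u&\ge d_{uv}-\Gamma y_{vu},\qquad x_u-x_v\ge d_{vu}-\Gamma y_{uv} &&\forall uv\in E, &&(1)\\
y_{uv}+y_{vu}&=1,\qquad y_{uv},y_{vu}\in\{0,1\} &&\forall uv\in E, &&(2)\\
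x_v&\in[\underline x_v,\overline x_v]\cap\mathbb Z &&\forall v\in V. &&(3)
\end{aligned}
$$

Thus each edge selects one of the *alternatives* $x_v-x_u\ge d_{uv}$ and $x_u-x_v\ge d_{vu}$. They exclude each other, so $x$ determines the *orientation* $y$. We write $P(I)$ for the convex hull of the solutions. For fixed $y$ the system is totally unimodular, so allowing real $x$ does not change $P(I)$. There are three important special cases.

- In *classical coloring*, all distances are 1 and all windows are $[0,|C|-1]$, where $C$ is the set of colors.
- In *frequency assignment*, $d_{uv}=d_{vu}\ge1$ and all windows are $[0,K]$.
- In *interval coloring*, each vertex $v$ has a demand $\delta_v\ge1$, distances $d_{vw}=\delta_v$, and window $[0,K+1-\delta_v]$.

Delle Donne and Marenco [8] found large families of facets supported by paths in the classical case. They conjectured that these give a complete description when $G$ is a path, and perhaps when it is a tree, and they proposed interval coloring and bandwidth allocation as further settings for such results. This raises a general question: on which graphs can $P(I)$ have a complete description that is efficiently separable? By the polynomial equivalence of optimization and separation [13], this amounts to asking when $\pi x+\mu y$ can be minimized efficiently over $P(I)$.

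For small numbers, dynamic programming over the colors handles every graph of bounded treewidth (see [7] for feasibility). With binary-encoded distances this approach fails even on a path. If the distances are $1,2,4,\dots$, the last color can take exponentially many values at vertices of $P(I)$. It is known that sum multicoloring with intervals, which is one particular objective, is polynomial on trees [15], and that minimum span frequency assignment is NP-hard for treewidth three [19]. We are not aware of a general algorithm for binary-encoded distances on forests, or on graphs that become forests after deleting a vertex.

We answer the question in terms of a parameter introduced by Bougeret, Jansen, and Sau [5]. A *tree of bridges* of $G$ is a subtree, possibly a single vertex, all of whose edges are bridges of $G$. The *bridge-depth* $\operatorname{bd}(G)$ is 0 for the empty graph and is the maximum over the components for a disconnected graph. For a connected graph,

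$$\operatorname{bd}(G)=1+\min_T \operatorname{bd}(G-V(T)),$$

where $T$ ranges over the trees of bridges. A minimizer is a *lowering tree*.

**Theorem 1.1** ([5, Sections 3 and 4]).

*i. Nonempty forests have bridge-depth 1, adding a pendant vertex does not change the bridge-depth, and $\operatorname{bd}(G)\le |X|+\operatorname{bd}(G-X)$ for $X\subseteq V$.*

*ii. For bounded bridge-depth, a lowering tree can be found in polynomial time.*

*iii. $\operatorname{bd}(G)$ is bounded by a function of the largest $t$ for which $G$ has disjoint connected vertex sets $S_1,\dots,S_t$ with at least two edges between any two consecutive sets.*

Our results are the following. Here $L$ is the total input length, and ETH is the Exponential Time Hypothesis. The *extension complexity* of a polytope is the least number of facets of a polytope that projects onto it.

**Theorem 1.2.** *Fix $c\ge1$. If $\operatorname{bd}(G)\le c$, then linear optimization and separation over $P(I)$ can be solved in time $2^{O(\log^c n)}L^{O(1)}$.*

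**Theorem 1.3.** *Fix $c\ge2$ and let $\varphi_c(n)=(\log n)^c/(\log\log n)^{c-1}$. Consider the frequency assignment instances on graphs of bridge-depth at most $c$.*

*i. For infinitely many $n$, some $P(I)$ has extension complexity $2^{\Omega(\varphi_c(n))}$.*

*ii. Under ETH, neither optimization nor separation can be solved in time $2^{o(\varphi_c(n))}L^{O(1)}$.*

*For $c=2$, this holds for graphs that become forests after deleting one vertex.*

A *triangle chain* consists of a path $u_0,\dots,u_t$ and vertices $w_1,\dots,w_t$, with $w_i$ adjacent to $u_{i-1}$ and $u_i$.

**Theorem 1.4.** *Let $\mathcal G$ be a minor-closed class of graphs. If $\mathcal G$ omits some triangle chain, then it has bounded bridge-depth, and Theorem 1.2 applies. Otherwise, optimization is NP-hard on $\mathcal G$, and $\mathcal G$ supports polytopes of extension complexity $2^{\Omega(\sqrt n)}$. Both lower bounds hold for frequency assignment and for interval coloring.*

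Under ETH, each additional unit of bridge-depth therefore costs one more logarithmic factor in the exponent, up to factors of $\log\log n$.

Several ideas behind the proofs come from earlier work. Dynamic programs that control the number of pieces of value functions on trees appear in [9, 18]. Our exchange argument adapts the lattice argument of Topkis [22] and the crossing lemma for minimal configurations [1]. Refining a parameter space in rounds goes back to Megiddo [20]. The closest precedent for Theorem 1.3 is the bound $n^{\Theta(\log n)}$ on the number of pieces of a parametric shortest path function [6, 12, 14, 21]. Its lower bound also reads a parameter digit by digit, although it counts pieces and does not bound the time needed for optimization.

We will refer to the following results. The *correlation polytope* $\mathrm{COR}(m)$ is the convex hull of the vectors $(s_is_j)_{i\le j}$ with $s\in\{0,1\}^m$.

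**Theorem 1.5** ([11, 17]; [16]). *The extension complexity of $\mathrm{COR}(m)$ is at least $1.5^m$. Under ETH, a maximum independent set of an $m$-vertex graph cannot be found in time $2^{o(m)}$.*

Extension complexity does not increase under taking faces or affine images. Also, if a face is obtained by successively minimizing integer objectives, then optimization over it reduces to optimization over $P(I)$, by weighting these objectives with rapidly decreasing integers.

## 2. Optimization on graphs of bounded bridge-depth

In this section we prove Theorem 1.2. The algorithm records, for each subproblem, the combinatorial types of its optimal solutions. The main task is to show that there are few of them. Throughout, we fix the objective $\pi x+\mu y$, allow real $x$, and let constants depend on $c$.

### 2.1. Subproblems and their types

Let $U\subseteq V$, let $N(U)$ be its set of neighbors outside $U$, and fix values $p\in\mathbb R^{N(U)}$. A *solution* for $U$ is a vector $x\in\mathbb R^U$ that respects the windows of $U$ and one alternative of every edge meeting $U$. Its *cost* is the part of the objective belonging to these vertices and edges. Its *value* is the vector in $\mathbb R^{1+n}$ formed by the cost followed by $x$, padded with zeros. We compare values lexicographically.

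The solutions form a finite union of polytopes. Hence, if a solution exists, there is a unique *best* one. Values are sums of vertex and edge contributions, so a best solution restricts to a best solution on every subset of $U$.

**Definition 2.1.** *The* type *of a best solution consists of its orientation and its set of tight constraints. A* candidate *for $U$ is an orientation of the edges meeting $U$ together with an affine map $\theta:\mathbb R^{N(U)}\to\mathbb R^U$. It is* admissible *at $p$ if $\theta(p)$ is a solution with that orientation. A list of candidates* covers *$Z\subseteq\mathbb R^{N(U)}$ if, for each $p\in Z$ that has a solution, some admissible candidate gives the best solution.*

In a best solution, every vertex is joined by tight edges to $N(U)$ or to a vertex with a tight window bound. Otherwise its component of tight edges could be shifted in both directions, and one of them would decrease the value. Choosing such paths by a fixed rule turns each type into a candidate. Each coordinate of this candidate is a window bound or some $p_w$, plus a signed sum of distances. Thus the types occurring over $Z$ give a list that covers $Z$.

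A *cell* of a family $\mathcal A$ of affine functions on $\mathbb R^r$ is a maximal nonempty set on which each function has constant sign ($-$, $0$, or $+$). For fixed $r$ there are $O(|\mathcal A|^r)$ cells, and a rational point of each can be computed in polynomial time [10]. Below we always have $|N(U)|\le c+1$.

**Proposition 2.1.** *From a list of $M$ candidates one can compute a family of $(nM)^{O(1)}$ affine functions with the following property. On each cell, either no candidate is admissible, or one fixed candidate is the best admissible one and has a constant set of tight constraints. In particular, if the list covers $Z$, then the type (or infeasibility) is constant on the intersection of $Z$ with each cell.*

*Proof.* Take the slack of every constraint at every candidate, and every coordinate of the difference between the values of any two candidates. □

**Proposition 2.2.** *Let $v\in U$ and $Z\subseteq\mathbb R^{N(U)}$. Suppose that each component of $G[U]-v$ has a list of at most $M$ candidates covering all boundary values that arise from $p\in Z$ and $x_v\in\mathbb R$. From these lists one can compute a list of $(nM)^{O(1)}$ candidates for $U$ that covers $Z$.*

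*Proof.* Let $\mathcal A$ be the family of affine functions of $(p,x_v)$ consisting of:

- the families given by Proposition 2.1 for the components;
- the slacks of the window of $v$;
- the slacks of both alternatives of each edge from $v$ to $N(U)$.

Consider a cell $F$ on which the constraints of $v$ just listed can be met and every component has an admissible candidate. The best admissible candidates give a fixed orientation and an affine map $\theta_F(p,x_v)$, which is a solution for $U$ throughout $F$.

For $p\in Z$, the best solution equals $\theta_F(p,x_v)$ for one such cell. Some function of $\mathcal A$ that depends on $x_v$ vanishes at this point. Otherwise we could move $x_v$ in both directions inside $F$, and one direction would decrease the value. Solving this equation expresses $x_v$ as an affine function of $p$. We list the resulting candidate for every cell and every such function. □

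**Proposition 2.3.** *For a family $\mathcal A$ on $\mathbb R^r\times\mathbb R$, there is a family $\mathcal A'$ of $O(|\mathcal A|^2)$ affine functions on $\mathbb R^r$ such that the cell of $p$ in $\mathcal A'$ determines which cells of $\mathcal A$ meet $\{p\}\times\mathbb R$.*

*Proof.* Take the functions that do not depend on the last variable, and the pairwise differences of the roots of the others in that variable. □

### 2.2. Pieces and clusters

The components of $G$ are the *pieces* of rank 1. For a piece $H$ of rank $i$, choose a lowering tree $T$ of $G[H]$. The components of $G[H]-V(T)$ are pieces of rank $i+1$. Since the edges of $T$ are bridges of $G[H]$, the tree $T$ is induced, and each of these components is adjacent to exactly one vertex of $T$. We say that it *hangs* at that vertex. Ranks are at most $c$, and a piece of rank $i$ has $|N(H)|\le i-1$.

**Proposition 2.4.** *Every tree $T$ has a hierarchy of connected vertex sets, called* clusters, *of height $O(\log n)$, with the following properties. The root is $V(T)$. Each cluster $S$ has at most two outside neighbors in $T$. Its children are the components of $T[S]-v$ for some* pivot *$v\in S$.*

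*Proof.* Let $g$ be a centroid of $T[S]$. If $S$ has at most one neighbor, use $g$ as the pivot. If it has two, use the vertex nearest to $g$ on the path between them. In both cases the children have at most two neighbors. A child not containing $g$ has size at most $|S|/2$, and a child containing $g$ has only one neighbor. Hence sizes are halved at least every two steps. □

We write $N_T(S)$ for the outside neighbors of $S$ in $T$, and $\hat S$ for the union of $S$ and the pieces hanging at its vertices. With $B=N(H)$, we have $N(\hat S)\subseteq B\cup N_T(S)$. Deleting the pivot from $\hat S$ leaves the sets $\hat S'$ of its children and the pieces hanging at the pivot. Proposition 2.2 therefore applies to this decomposition.

### 2.3. Counting types

The next theorem is the step that uses the special form of (1). We record how often the colors descend along the tree. Each disjunction then becomes a pair of monotone inequalities, so two best solutions can cross only once along a path.

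**Theorem 2.5.** *Suppose that every piece hanging from $T$ has at most $M\ge1$ types. Fix the values $p$ on $B$. Then, for every cluster $S$, at most $(nM)^{O(1)}$ types of $\hat S$ occur as the values on $N_T(S)$ vary.*

*Proof.* There is at most one type if $N_T(S)$ is empty. Otherwise write $N_T(S)=\{s,t\}$, allowing $s=t$, and root the tree induced by $S^+=S\cup\{s,t\}$ at $s$.

For $v\in S$, take the functions of Proposition 2.1 for the pieces hanging at $v$. Add the slacks of the window of $v$ and of both alternatives of its edges to $B$. As $p$ is fixed, these functions depend only on $x_v$. Their cells are points and open intervals, which we call *slots*. We number them increasingly within $\{0,\dots,q-1\}$, where $q=(nM)^{O(1)}$. The vertices $s,t$ have a single slot, numbered 0.

Let $g_v(x_v)$ be the best value contributed by $v$, its edges to $B$, and its hanging pieces. On each slot, either there is no feasible completion, or $g_v$ is affine and is attained by fixed candidates with fixed tight constraints.

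An edge from a parent $u$ to a child $w$ is a *descent* if $y_{wu}=1$. Let $h_v$ be the number of descents on the path from $s$ to $v$, and define the *lift* $X_v=(h_v,x_v)$. Order $\mathbb Z\times\mathbb R$ lexicographically. The disjunction on $uw$, together with $y_{wu}=h_w-h_u$, is equivalent to

$$(h_u,\;x_u+d_{uw})\ \le\ X_w\ \le\ (h_u+1,\;x_u-d_{wu}).\tag{4}$$

Both bounds increase with $X_u$. Hence (4) is preserved by pointwise minima and maxima.

**Claim 1: if $X,X'$ are lifts of best solutions, then every component of $\{v\in S^+:X_v>X'_v\}$ contains $s$ or $t$.** Suppose that a component $D$ contains neither. Obtain $Y,Y'$ from $X,X'$ by exchanging their entries on $D$. On both ends of every tree edge meeting $D$, we have $Y=\min(X,X')$ and $Y'=\max(X,X')$. Thus $Y,Y'$ satisfy (4), and they have the same boundary values as $X,X'$, respectively.

The terms $g_v$ are merely exchanged, and the costs of the tree edges are affine in $h$. So the values of $Y,Y'$ have the same sum as those of $X,X'$. However, $Y\ne X$ has a strictly larger value than $X$, and the value of $Y'$ is at least that of $X'$. This is a contradiction.

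Define the *itinerary* of a best solution by $\rho_v=qh_v+\operatorname{slot}(x_v)$ for $v\in S^+$. It determines the slots and the orientation of the tree edges. Moreover, $\rho_v>\rho'_v$ implies $X_v>X'_v$.

**Claim 2: there are at most $n^5q^2$ itineraries.** Number the vertices of the $s$–$t$ path $0,1,\dots$, starting at $s$. Let $j(v)$ be the number of the path vertex nearest to $v$. We show that $\rho$ is determined by

$$\sum_v\rho_v\qquad\text{and}\qquad\sum_v j(v)\rho_v,\tag{5}$$

which are nonnegative integers below $n^2q$ and $n^3q$.

Suppose that $\rho\ne\rho'$ have the same sums. Then the disjoint sets $D^+=\{X>X'\}$ and $D^-=\{X<X'\}$ are both nonempty. By Claim 1, applied in both directions, they are connected, one contains $s$, and the other contains $t$. Say $s\in D^+$, and let $j_0$ be the largest number of a path vertex in $D^+$. Then $j\le j_0$ on $D^+$ and $j\ge j_0+1$ on $D^-$. Consequently,

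$$\sum_v\bigl(j(v)-j_0-\tfrac12\bigr)(\rho_v-\rho'_v)<0,$$

contradicting the equality of the sums (5).

**Claim 3: each itinerary gives $O(n^2)$ types.** It remains only to determine which tree edges are tight. Consider the linear program in which the tree edges have the given orientation and each $x_v$, $v\in S$, lies in the closure of its slot. Its objective is the affine extension of the value. The candidates attached to a slot remain admissible on its closure. Hence a best solution with this itinerary is the unique optimum of this program.

Since the constraints lie on a tree, we can translate the variables, writing $z_v=x_v-o_v$, so that all constraints read $z_u\le z_w$ or $\alpha_v\le z_v\le\omega_v$. The boundary values $z_s,z_t$ have $O(n^2)$ possible order patterns relative to each other and to the numbers $\alpha_v,\omega_v$.

Let $z,z'$ be best solutions with this itinerary and the same pattern. There is an increasing bijection $\phi$ of $\mathbb R$ that fixes all $\alpha_v,\omega_v$ and sends $z_s,z_t$ to $z'_s,z'_t$. The point $\phi(z)$ is feasible for the second program, and it has the same tight constraints as $z$ has in the first. The two cones of feasible directions therefore coincide, so $\phi(z)$ is optimal. Thus $z'=\phi(z)$, and the same tree edges are tight.

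Claims 2 and 3 give $O(n^7q^2)$ types. □

We now let the values on $B$ vary as well.

**Theorem 2.6.** *Under the hypothesis of Theorem 2.5, every $\hat S$ has at most $(nM)^{O(\log n)}$ types.*

*Proof.* Let $M'=(nM)^{O(1)}$ be the bound of Theorem 2.5, with $M'\ge M$. Leaves of the hierarchy have height 0. We construct partitions $\mathcal R_0,\mathcal R_1,\dots$ of $\mathbb R^B$ with the following property: for $R\in\mathcal R_i$ and every cluster $S$ of height less than $i$, at most $M'$ types of $\hat S$ occur with $p\in R$. Start with $\mathcal R_0=\{\mathbb R^B\}$.

Take $R\in\mathcal R_i$ and a cluster $S$ of height $i$. Propositions 2.2 and 2.1 give a family $\mathcal A_S$ of $(nM)^{O(1)}$ functions whose cells determine the type of $\hat S$ over $R\times\mathbb R^{N_T(S)}$. Apply Proposition 2.3 at most twice to eliminate the coordinates in $N_T(S)$. Divide $R$ by the cells of the union of the resulting families, over all clusters of height $i$. This produces $(nM)^{O(1)}$ parts.

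All points of a part $R'$ have the same cells of $\mathcal A_S$ above them. Hence the types occurring over $R'$ already occur over any single point of $R'$. By Theorem 2.5 there are at most $M'$ of them. This defines $\mathcal R_{i+1}$. After $O(\log n)$ rounds there are $(nM)^{O(\log n)}$ parts, each with at most $M'$ types for every cluster. □

*Proof of Theorem 1.2.* Let $M_i\ge1$ bound the number of types of the sets $\hat S$ in pieces of rank $i$, with $M_{c+1}=1$. Theorem 2.6 allows $M_i=(nM_{i+1})^{O(\log n)}$. Thus $\log M_i=O(\log^{c-i+2}n)$ for $2\le i\le c$. Pieces of rank 1 have $B=\emptyset$, so Theorem 2.5 allows $M_1=(nM_2)^{O(1)}$. All these numbers are $2^{O(\log^c n)}$.

We compute the types of all sets $\hat S$ from the bottom up. At each step, apply Propositions 2.2 and 2.1 with $Z$ the whole space. Then evaluate the best admissible candidate at one point of each cell, and retain only the resulting types. A step takes time polynomial in $L$ and in the number of types of the preceding sets. Encoding lengths do not accumulate, since candidates are rebuilt from the types.

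For each component of $G$ we finally obtain its best solution, which is integral, or learn that none exists. Separation follows by [13]. □

## 3. *Bit-reading* procedures

We now prove Theorem 1.3. One color $\tau$ will encode a long binary string, and the rest of the graph will read its bits. We give a procedure that multiplies the number of readable bits while adding one to the bridge-depth.

During the construction we omit windows, and we allow an edge to carry a single difference inequality instead of two alternatives. Both conventions are removed in Section 3.3. All variables are integers, and $[\,\cdot\,]$ around a statement denotes its truth value.

### 3.1. Links

**Definition 3.1.** *A* link *is a graph with two nonadjacent terminals $a,b$, constraints on its edges, and an affine cost in $(x,y)$ with integer coefficients. The other vertices form its* interior. *It* computes *a function $f:J\to\mathbb Z$, where $J$ is a finite integer interval, if its minimum cost for given $x_a,x_b$ is $f(x_a-x_b)$ when $x_a-x_b\in J$, and it is infeasible otherwise. It has* level 0 *if its interior is an independent set, and* level $i\ge1$ *if its interior has bridge-depth at most $i$.*

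A *kink* of $f$ is a point where its second difference is nonzero. We call a function *elementary* if its number of kinks is bounded by an absolute constant.

**Proposition 3.1.** *A function with $r$ kinks is computed by a link of level 0 with $O(r+1)$ vertices.*

*Proof.* Put $z=x_a-x_b$. Two interior vertices with $x_b+\min J\le w\le x_a$ and $x_a\le w'\le x_b+\max J$ enforce $z\in J$. The function is an affine function plus an integer combination of $r$ terms $\max(0,z-\gamma)$. It suffices to produce each term with either sign, using one new vertex $w$.

For the positive sign, impose $w\ge x_a-\gamma$ and $w\ge x_b$, with cost $w-x_b$.

For the negative sign, take $A>\max J$. Impose $w\ge x_a$, and give the edge $wb$ the alternatives $w-x_b\ge A$ and $w-x_b\le A-1$. The cost is $w-x_a$, plus $\gamma-A$ in the first alternative. The two alternatives have minimum costs $\gamma-z$ and 0. The smaller of these is $-\max(0,z-\gamma)$. □

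### 3.2. The amplification procedure

Fix $m\ge2$ and put $K=2^m$. We measure all variables relative to $x_b$, so that $x_b=0$ and $x_a=\tau\in[0,K)$. Bits are counted from the most significant one. A *literal* is a bit or its complement.

**Definition 3.2.** *A* probe *for a function $\lambda(\tau)$ consists of a tree of variables with a distinguished* output, *possibly edges from these variables to the terminals, and links with disjoint interiors, each joining a tree variable to a terminal. It carries an integer affine cost. For every $\tau\in[0,K)$, its minimum cost is zero, and every point of cost zero has output $\lambda(\tau)$. A* reader *for a literal $\sigma$ of $\tau$ is a probe for $K\sigma$.*

Through links, we can bound any tree variable $x$ and add elementary functions of $x$ or $x-\tau$ to the cost. We use two further operations.

*Attachment.* Suppose that disjoint probes are joined to other variables through their outputs. Suppose also that the remaining cost, after minimizing over link interiors, has absolute value at most $W$. Multiply the costs of the probes by $2W+1$. If the correct outputs admit a feasible completion, every probe then has cost zero at a minimum. We may therefore treat the outputs as the constants $\lambda(\tau)$. Below, $W=O(mK)$.

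*Reflection.* Substitute $x_a+x_b-x_v$ for every nonterminal variable $x_v$ of a probe, including those inside links. Difference constraints remain difference constraints, and the graph changes only by exchanging the terminals. A probe for $\lambda(\tau)$ becomes a probe for $\tau-\lambda(\tau)$.

**Theorem 3.2.** *Suppose that, for every length $m'\le m$, each of the first $\beta$ bits of an $m'$-bit number, and its negative, is computed by a link of level $i$ with at most $n_0$ vertices. There is an absolute constant $C$ such that the following hold for every $k\ge1$.*

*i. The same is true for the first $k\beta$ bits, with links of level $i+1$ and at most $(Cm)^kn_0$ vertices.*

*ii. If $\sigma,\sigma'$ are among the first $k\beta$ bits of $\tau$, there is a probe for $\sigma+2\sigma'$ with at most $(Cm)^{k+1}n_0$ vertices. Its nonterminal vertices induce a graph of bridge-depth at most $i+1$.*

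*The construction takes time polynomial in its size, and increases the bit length of the numbers by $O(km)$.*

*Proof.* We treat numbers of length $m$; shorter lengths are handled in the same way. Every use of a probe below means a fresh copy.

**Claim 1: given readers for $\sigma$ and $1-\sigma$, we can add the cost $f_\sigma(x)$, where $x\in[0,K)$ is a tree variable and $f_0,f_1$ are elementary.** By separating positive and negative increments, write $f_0-f_1=g_0-g_1$ with $g_0,g_1$ elementary and nondecreasing. Subtract a common constant to make both nonpositive, and extend them by $g_0(K)=g_1(K)=0$. Then

$$f_\sigma=(f_0-g_0)+(1-\sigma)g_0+\sigma g_1.$$

The first term is elementary. For the second, add a variable $w\in[0,K]$ with cost $g_0(w)$, and impose $w\ge x$ and $w\ge K\sigma$ using a reader. The minimum is $(1-\sigma)g_0(x)$. The third term is obtained from the other reader in the same way.

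**Claim 2: given readers for literals $\sigma_1,\dots,\sigma_r$ and their complements, there is a probe for $D\sum_t2^{t-1}\sigma_t$, for any positive integer $D$ with $2^rD\le K$. It uses $4r$ readers.** Put $D_t=2^{t-1}D$. Take a path of variables $z_0=0$ and $z_t\in[0,2D_t)$, whose edges have the alternatives

$$z_t-z_{t-1}\ge D_t\qquad\text{or}\qquad z_t-z_{t-1}\le0.$$

Since $0\le z_{t-1}<D_t$, the first alternative holds exactly when $z_t\ge D_t$. For each $t$, add the cost

$$(2\sigma_t-1)(z_t-z_{t-1}-\sigma_tD_t)+K\bigl[\,[z_t\ge D_t]\ne\sigma_t\,\bigr].\tag{6}$$

This is the sum of two terms allowed by Claim 1, one on $z_t$ and one on $z_{t-1}$.

If $[z_t\ge D_t]=\sigma_t$, then (6) is the slack of the selected alternative. Otherwise its first summand exceeds $-2D_t\ge-K$, so (6) is positive. Thus (6) is nonnegative, and it vanishes exactly when $z_t=z_{t-1}+\sigma_tD_t$. The output is $z_r$.

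**Claim 3: readers for the literals of the first $j\beta$ bits yield readers for the literals of the next $\beta$ bits.** Let $\tau_j$ be obtained from $\tau$ by clearing all but its first $j\beta$ bits. Put $R=2^{m-j\beta}$ and $r_j=\tau-\tau_j\in[0,R)$. Claim 2 gives a probe for $\tau_j$, also when $j=0$. Reflection gives a probe for $r_j$.

A literal $\sigma$ of the next $\beta$ bits has the form $s(r_j)$, where $s$ is a literal of the first $\beta$ bits of an $(m-j\beta)$-bit number. By hypothesis, links for $s$ and $-s$ are available.

Introduce a variable $v\in\{0,K\}$, by bounding it to $[0,K]$ and giving the edge $vb$ the alternatives $v\ge K$ and $v\le0$. The orientation variable of this edge is $u=v/K$. Attach the probes for $r_j$ and $\tau_j$ through two new variables:

$$
\begin{array}{llll}
w\in[0,R), & w\ge r_j, & w\ge v-K+R-1, & \text{with cost } w+s(w),\\[2pt]
w'\in[0,K], & w'\ge\tau_j, & w'\ge v, & \text{with cost } \min(w'-\tau,0).
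\end{array}
$$

Both costs are nondecreasing in the new variable, so we may take $w,w'$ as small as possible. If $u=0$, their sum is

$$(r_j+\sigma)+(\tau_j-\tau)=\sigma.$$

If $u=1$, it is the constant $\kappa=R-1+s(R-1)$. After subtracting $\kappa u$, we obtain $(1-u)\sigma$.

Double this cost, add $u$, and place a link for $-s$ on the output $r_j$. The minimum cost for given $v$ is now

$$2(1-u)\sigma+u-\sigma=[u\ne\sigma].$$

Hence this is a reader for $\sigma$ with output $v$.

Starting from $j=0$, Claim 3 constructs readers for the first $k\beta$ bits. Claim 2 then gives the probe in (ii). For (i), place a link for $\pm s$ on the probe for $r_j$, and add two interior vertices that enforce $0\le\tau<K$.

Each construction joins disjoint trees into a tree. After deleting the terminals, the interior of every attached link is adjacent to only one tree vertex. For $i=0$ the resulting graph is a forest. For $i\ge1$, its main tree is a tree of bridges whose deletion leaves bridge-depth at most $i$.

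Finally, let $N_j$ bound the size of the readers for the first $j\beta$ bits, with $N_0=0$. The claims give $N_{j+1}\le O(m)(N_j+1)+2n_0$, which yields the stated sizes. Each round multiplies the sum of the absolute cost coefficients by at most $2^{O(m)}$, and all new distances are $O(K)$. □

### 3.3. Faces obtained from the procedure

We first show that general distances and windows can be simulated in frequency assignment.

**Proposition 3.3.** *For every instance $I$ one can construct, in polynomial time, a frequency assignment instance $I'$ and a face of $P(I')$ affinely isomorphic to $P(I)$. The graph of $I'$ is obtained by subdividing edges and adding pendant vertices, and its bridge-depth is no larger.*

*Proof.* Substitute $x'_v=2x_v+A$. The disjunction on $uv$ becomes $|x'_v-x'_u-e|\ge g$, where $e=d_{uv}-d_{vu}$ and $g=d_{uv}+d_{vu}\ge1$. If $e=0$, it is already symmetric. Otherwise subdivide $uv$ by a vertex $w$, with distance $|e|$ on $uw$ and distance $g$ on $wv$. Orient $uw$ according to the sign of $e$ and make it tight. This defines a face on which $x'_w=x'_u+e$.

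Give all vertices the window $[0,K']$. For each original vertex $v$, add two pendant vertices at distances $2\underline x_v+A$ and $K'-2\overline x_v-A$. Restrict to the face where their colors are $0$ and $K'$, respectively. This enforces the original window. Choose $A$ and then $K'$ so that all these distances exceed every $|e|$. The subdivision vertices then lie in $[0,K']$ automatically, and the isomorphism follows.

Pendant vertices do not change the bridge-depth. For a subdivision, consider a lowering tree $T$ of the relevant component. If the edge lies in $T$, we still have a tree of bridges. If it has exactly one end in $T$, the new vertex is pendant after deleting $V(T)$. If it has no end in $T$, use induction. □

*Proof of Theorem 1.3.* For an integer $k\ge2$, put

$$\beta=k\lceil\log_2k\rceil,\qquad m=k^{c-1}\beta.$$

Each of the first $\beta$ bits is a function with $O(2^\beta)$ kinks. Proposition 3.1 therefore supplies the links of level 0. Apply Theorem 3.2(i) $c-2$ times, and then apply Theorem 3.2(ii). For every pair $\ell\le\ell'$ we obtain a probe for $\sigma_\ell+2\sigma_{\ell'}$, where $\sigma_1,\dots,\sigma_m$ are all the bits of $\tau$.

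Take these probes with common terminals and add their costs. Join each output $z$ to a new vertex fixed at 0, with the alternatives $z\ge3$ and $z\le2$. At cost zero, the orientation variable of the first alternative equals $\sigma_\ell\sigma_{\ell'}$.

We now restore the conventions of (1)–(3).

- Give $a$ the window $[0,2^m-1]$.
- Replace $b$ by a separate pendant vertex, fixed at 0, for each of its edges.
- Give the remaining unfixed vertices the window $[-K^*,K^*]$, where $K^*$ is $2^m$ plus the sum of the absolute values of all distances used.
- Give each missing alternative the distance $2K^*+1$, which makes it infeasible.

For every $\tau$, a point of cost zero survives. Indeed, for an optimal orientation there is an optimal basic solution, and each of its coordinates is $0$ or $\tau$ plus a signed sum of distances along a path.

The points of cost zero thus span a face that projects onto $\mathrm{COR}(m)$. Deleting $a$ leaves bridge-depth at most $c-1$, so the graph has bridge-depth at most $c$. For $c=2$, deleting $a$ leaves a forest. Proposition 3.3 preserves these properties and gives a frequency assignment instance. Its number of vertices, encoding length, and construction time are at most

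$$\bigl(2^\beta(Cm)^{(c-1)k+1}m^2\bigr)^{O(1)}=k^{O(k)}.$$

Since $m=\Theta(k^c\log k)$, we have $\varphi_c(n)=O(m)$ and $k^{O(k)}=2^{o(m)}$. Part (i) now follows from Theorem 1.5.

For (ii), take a graph $G_0$ and pad it with isolated vertices until it has $m$ vertices for the least suitable $k$. This increases its order by at most a constant factor. The minimum of

$$-\sum_\ell\sigma_\ell+\sum_{\ell\ell'\in E(G_0)}\sigma_\ell\sigma_{\ell'}$$

over $\mathrm{COR}(m)$ is minus the independence number of $G_0$. An optimization algorithm with the stated running time would compute it in time $2^{o(m)}$, contradicting ETH. A separation algorithm with that running time would give such an optimization algorithm by [13]. □

## 4. Triangle chains

In this section we prove Theorem 1.4. A triangle allows us to force an edge to be tight without choosing its orientation.

**Proposition 4.1.** *Let $a_1,\dots,a_r$ be positive integers and let $0\le b\le\sum_i a_i$. On the chain of $2r+1$ triangles, one can construct in polynomial time a frequency assignment instance and an interval coloring instance, each with a possibly empty face that projects onto*

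$$\operatorname{conv}\Bigl\{s\in\{0,1\}^r:\sum_i a_is_i=b\Bigr\}.\tag{7}$$

*Proof.* Put $K=2\sum_i a_i+2$. For frequency assignment, give both path edges at $u_{2i-1}$ the distance $a_i$ for $i\le r$, and give the last path edge the distance $K-2b-1$. All other distances are 1. For interval coloring, give $u_{2i-1}$ the demand $2a_i-1$ for $i\le r$, and give $u_{2r+1}$ the demand $K-2b-1$. All other demands are 1.

Consider the face on which

- every $w_i$ is above both of its neighbors;
- $y_{u_{2i-2}u_{2i-1}}=1$ for $i=1,\dots,r+1$;
- $x_{u_0}=0$ and $x_{w_{2r+1}}=K$.

For a triangle with path edge $uu'$ and third vertex $w$, this face satisfies

$$2x_w-x_u-x_{u'}\ \ge\ (d_{uu'}+2d_{u'w})\,y_{uu'}+(d_{u'u}+2d_{uw})\,y_{u'u}.\tag{8}$$

Indeed, when $y_{uu'}=1$, the slack of (8) is twice the slack of $u'w$ plus the slack of $uu'$. The other case is symmetric. Restrict to the subface where all inequalities (8) are equalities. At its integer points, every path edge is tight, and each $w_i$ is tight against its upper neighbor.

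With $s_i=y_{u_{2i-1}u_{2i}}$, both instances then satisfy

$$x_{u_{2i}}-x_{u_{2i-2}}=2a_is_i,\qquad x_{w_{2r+1}}-x_{u_{2r}}=K-2b.$$

Hence $\sum_i a_is_i=b$. Conversely, a solution of this equation determines all colors through the tight edges. They respect the windows by the choice of $K$. Each $w_i$ also satisfies the constraint with its lower neighbor, so we obtain a point of the subface. □

*Proof of Theorem 1.4.* Suppose that $\mathcal G$ has unbounded bridge-depth. By Theorem 1.1(iii), for every $t$ some graph in $\mathcal G$ has disjoint connected sets $S_1,\dots,S_{2t}$ with two edges between consecutive sets.

The two edges between $S_{2i-1}$ and $S_{2i}$ have different ends in at least one of these sets. Split that set into two connected parts separating these ends. The three resulting sets form a triangle minor. Choose one edge from each $S_{2i}$ to $S_{2i+1}$. The two chosen edges incident with a triangle meet different branch sets, so contracting them gives the chain of $t$ triangles. Thus a minor-closed class that omits a triangle chain has bounded bridge-depth.

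If $\mathcal G$ contains all triangle chains, Proposition 4.1 reduces Subset Sum to optimization on $\mathcal G$. For extension complexity we use the known hardness of subset sum polytopes [2], for which we include a short argument. For binary variables, the equation

$$s_i+s_j+2p_{ij}+e_{ij}=3$$

forces $p_{ij}=1-s_is_j$ and determines $e_{ij}$. Its left side lies between 0 and 5. Adding these equations for $1\le i<j\le m$, weighted by distinct powers of 6, gives one equivalent equation with $O(m^2)$ positive coefficients. The corresponding polytope (7) has $\mathrm{COR}(m)$ as an affine image. Theorem 1.5 gives extension complexity at least $1.5^m$ with $n=O(m^2)$. □

## 5. Final remarks

For the orientation model with binary-encoded distances, we have separated the minor-closed classes that admit quasi-polynomial optimization from those on which it is NP-hard. Under ETH, we have also determined the optimal power of $\log n$ for the class of all graphs of bridge-depth at most $c$, for every $c\ge2$.

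These results give separation algorithms and lower bounds, but not explicit lists of facets. In particular, they do not decide the conjecture in [8]. The lower bounds use large distances and do not apply to classical coloring, where bounded treewidth already gives a polynomial algorithm.

Three questions remain. The first is to close the gap of $(\log\log n)^{c-1}$ between the exponents in Theorems 1.2 and 1.3. The second is to identify the minor-closed classes on which optimization is polynomial. The third is whether forests with binary-encoded distances have extended formulations of polynomial size. Theorem 1.3 shows that this fails once a single vertex is added to the forest.
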